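# A Short Volume Proof of No-Regret for Multi-Robot Coverage of Gaussian Fields on Finite Domains

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short proof of the regret bound of Benevento et al. for a team of $n$ robots that learns a Gaussian spatial field while covering it. The assumptions are theirs: the domain is finite, the prior is known and has variance at most one, and the coverage step exactly minimizes a surrogate cost. The original proof computes the information gathered by the whole team and then divides it among the members. We replace that computation by the formula for the volume of a parallelepiped as a product of heights, applied to the samples of the one exploring agent. The argument uses no entropy chain rule and no imported regret lemma. It also improves the bound by a factor $\sqrt{n+1}$ and shows that the guarantee does not depend on the sign of the confidence term in the surrogate.**

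## I. INTRODUCTION

In coverage control, a team of robots spreads over a domain so that the important points, as weighted by a density function, lie close to some robot [1]. If the density is unknown, the team must learn it from noisy samples. Benevento, Santos, Notarstefano, Paynabar, Bloch, and Egerstedt [2] introduced the Prediction-Correction Coverage (PCC) algorithm for this task. In PCC, $n$ robots cover a surrogate density while a drone samples the most uncertain point. For a finite domain, a known Gaussian prior, and an exact coverage step, they bound the regret after $T$ steps by a multiple of $\sqrt{(n+1)T\beta^{(T)}\gamma_T}$ with high probability [2, Theorem IV.4]. Here $\beta^{(T)}$ is a confidence parameter and $\gamma_T$ is the maximum information gain.

Two lines of work bear on this result, and both build on the analysis of Srinivas et al. [3]. The first accounts for the information collected by an entire team. This is the method of [2] and, for a different coverage objective, of [4] and [5]; the latter removes a square-root factor in the team size by an eigenvalue estimate. Guarantees for other algorithms close to PCC appear in [6], [7]. The second line studies sampling at points of maximum variance [8], [9]. The closest result there is [8, Lemma 1], which bounds the largest posterior variance by the information gain when *all* samples are chosen in this way. In PCC, such samples are interleaved with those of the robots, whose locations depend on the data.

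In this paper, we show that the information collected by the robots never has to be computed. We represent samples by vectors, so that the uncertainty seen by the drone is measured by a distance to a subspace. The robots only enlarge that subspace, and a single determinant then gives the bound. The ingredients are classical. The confidence intervals and the passage from a sum of variances to regret come from [3], and products of Gram–Schmidt heights are a familiar tool for greedy algorithms [10]. The principle that additional samples cannot increase uncertainty has been used for batches [11] and for interleaved exploration [12]. Our contribution is to use these ingredients to eliminate the information-theoretic part of the proof in [2], together with its factor $n+1$.

Section II sets up the coverage problem, and Section III states the two standard Gaussian formulas that we use. Section IV recalls the algorithm and proves the theorem. Section V, on which the proof does not depend, compares the two arguments and examines the definition of $\gamma_T$.

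## II. PRELIMINARIES

Let $\mathcal D\subset\mathbb R^2$ be a finite set of diameter $\Delta$. The robots move in a compact set $\mathcal X\supseteq\mathcal D$ such that $\|q-x\|_2\leqslant\Delta$ for all $q\in\mathcal D$ and $x\in\mathcal X$, as in [2, Eq. (23)]. For example, $\mathcal X$ may be $\mathcal D$ or its convex hull.

Each point of $\mathcal D$ is assigned to one nearest robot. For a function $f:\mathcal D\to\mathbb R$ and positions $\mathbf x=(x_1,\dots,x_n)\in\mathcal X^n$, the *locational cost* is therefore

$$\ell(f,\mathbf x)\triangleq\sum_{q\in\mathcal D}w(q,\mathbf x)f(q),\qquad w(q,\mathbf x)\triangleq\min_i\|q-x_i\|_2^2\in[0,\Delta^2].\tag{1}$$

The true density is denoted by $\phi$. A sample at $x$ returns $\phi(x)+\varepsilon$, where $\varepsilon\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. The noise terms, the density, and the initial positions are mutually independent. Logarithms are natural.

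## III. GAUSSIAN MODEL AND INFORMATION GAIN

The density $\phi$ is a measurable Gaussian Process on $\mathcal X$ with mean $\mu$ and covariance $k$. For a list of locations $\mathcal A=(z_1,\dots,z_m)$, write $\mathbf K_{\mathcal A}\triangleq[k(z_i,z_j)]_{i,j}$ and $\mathbf k_{\mathcal A}(q)\triangleq[k(z_i,q)]_i$. Let $\boldsymbol\mu_{\mathcal A}$, $\boldsymbol\phi_{\mathcal A}$, and $\mathbf y_{\mathcal A}$ be the vectors of prior means, density values, and measurements.

Let $\mathcal Z$ list all locations sampled before step $t$, including any initial samples. Given the history before step $t$, the value $\phi(q)$ is Gaussian with mean and variance [13, Ch. 2]

$$\mu^{(t-1)}(q)=\mu(q)+\mathbf k_{\mathcal Z}(q)^\intercal(\mathbf K_{\mathcal Z}+\sigma^2\mathbf I)^{-1}(\mathbf y_{\mathcal Z}-\boldsymbol\mu_{\mathcal Z}),$$

$$\sigma^{(t-1)}(q)^2=k(q,q)-\mathbf k_{\mathcal Z}(q)^\intercal(\mathbf K_{\mathcal Z}+\sigma^2\mathbf I)^{-1}\mathbf k_{\mathcal Z}(q).\tag{2}$$

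Thus $\sigma^{(t-1)}$ is a standard deviation, as it is in the proof in [2]. These formulas remain valid when each location is chosen from earlier data. Indeed, the likelihood is still proportional to $\prod_j\exp(-(y_j-\phi(z_j))^2/2\sigma^2)$, so Bayes' rule gives the same posterior as for fixed locations.

For a fixed list $\mathcal A$, the mutual information $I(\mathbf y_{\mathcal A};\boldsymbol\phi_{\mathcal A})$ equals $\frac12\log\det(\mathbf I+\sigma^{-2}\mathbf K_{\mathcal A})$, the difference of two Gaussian entropies [3]. The maximum information gain is thus

$$\gamma_T\triangleq\max_{\mathcal A\in\mathcal D^T}I(\mathbf y_{\mathcal A};\boldsymbol\phi_{\mathcal A})=\max_{\mathcal A\in\mathcal D^T}\tfrac12\log\det(\mathbf I+\sigma^{-2}\mathbf K_{\mathcal A}).\tag{3}$$

Locations may repeat in (3). The customary notation $\mathcal A\subset\mathcal D$, $|\mathcal A|=T$ in [2] must be read in this way, since it is used there for $T>|\mathcal D|$ and for trajectories that may revisit a point. Proposition V.1 shows that the theorem of [2] would be false otherwise.

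## IV. REGRET OF THE PREDICTION-CORRECTION ALGORITHM

### A. The algorithm

Fix $\delta\in(0,1]$ and define the positive increasing sequence

$$\beta^{(t)}\triangleq2\log\frac{|\mathcal D|\pi^2t^2}{6\delta}.\tag{4}$$

Step $t\geqslant1$ of PCC consists of the following operations, with ties broken by a fixed measurable rule.

1. The team forms the surrogate $\phi^{(t)}\triangleq\mu^{(t-1)}-\sqrt{\beta^{(t)}}\,\sigma^{(t-1)}$.
2. The robots run a coverage law for $\phi^{(t)}$ and arrive at $\mathbf x^{(t)}\in\mathcal X^n$.
3. The drone moves to a point $\tilde x^{(t)}\in\operatorname{argmax}_{q\in\mathcal D}\sigma^{(t-1)}(q)$.
4. All $n+1$ agents take a sample, and the posterior is updated.

The full algorithm also re-estimates the hyper-parameters of the prior. That operation is absent under the first assumption below.

### B. No-regret analysis by volumes

Let $\mathbf x^*$ minimize $\ell(\phi,\cdot)$ over $\mathcal X^n$. The regret at step $t$ and the cumulative regret are

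$$r^{(t)}\triangleq\ell(\phi,\mathbf x^{(t)})-\ell(\phi,\mathbf x^*)\geqslant0,\qquad R_T\triangleq\sum_{t=1}^Tr^{(t)}.$$

We work under the three assumptions of [2].

**Assumption IV.1.** *The algorithm is given the true $\mu$ and $k$.*

**Assumption IV.2.** *The set $\mathcal D$ is finite.*

**Assumption IV.3.** *At every step, $\mathbf x^{(t)}$ is a global minimizer of $\ell(\phi^{(t)},\cdot)$ over $\mathcal X^n$.*

The following statement contains [2, Theorem IV.4], which has $c_1(n+1)$ in place of $c_1$.

**Theorem IV.4.** *Let $\phi$ be a Gaussian Process with $k\leqslant1$, let $\delta\in(0,1]$, and set $c_1\triangleq8|\mathcal D|^2\Delta^4/\log(1+\sigma^{-2})$. Under Assumptions IV.1–IV.3, the PCC algorithm satisfies*

$$\mathbb P\left(\forall T\geqslant1\quad R_T\leqslant\sqrt{c_1T\beta^{(T)}\gamma_T}\right)\geqslant1-\delta.$$

*Moreover, $\gamma_T\leqslant\frac12|\mathcal D|\log(1+\sigma^{-2}T)$ for every such kernel, so $R_T/T\to0$ on the same event.*

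*Proof:* Write $s_t\triangleq\sigma^{(t-1)}(\tilde x^{(t)})=\max_{q\in\mathcal D}\sigma^{(t-1)}(q)$. By (2), $0\leqslant s_t\leqslant1$.

*Step 1: The uncertainty $s_t$ controls the regret.* For a standard Gaussian $g$ and $b\geqslant0$,

$$\mathbb P(|g|>b)=\sqrt{2/\pi}\int_0^\infty e^{-(b+v)^2/2}\,dv\leqslant e^{-b^2/2}.$$

Conditioning on the history before step $t$, we see that for each $q\in\mathcal D$ the inequality

$$|\phi(q)-\mu^{(t-1)}(q)|\leqslant\sqrt{\beta^{(t)}}\,\sigma^{(t-1)}(q)\tag{5}$$

fails with probability at most $6\delta/(|\mathcal D|\pi^2t^2)$. These bounds sum to $\delta$ over $q$ and $t$. Hence, with probability at least $1-\delta$, (5) holds for all $q$ and $t$, and then $|\phi-\phi^{(t)}|\leqslant2\sqrt{\beta^{(t)}}s_t$ on $\mathcal D$.

On this event, add the nonnegative quantity $\ell(\phi^{(t)},\mathbf x^*)-\ell(\phi^{(t)},\mathbf x^{(t)})$ to the regret. By (1),

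$$r^{(t)}\leqslant\sum_{q\in\mathcal D}\big(w(q,\mathbf x^{(t)})-w(q,\mathbf x^*)\big)\big(\phi(q)-\phi^{(t)}(q)\big)\leqslant2|\mathcal D|\Delta^2\sqrt{\beta^{(t)}}\,s_t.\tag{6}$$

*Step 2: One volume controls all the $s_t$.* This step is deterministic. Fix a run and a horizon $T$, and let $\mathcal S$ list all locations sampled through step $T$. The matrix $\mathbf I+\sigma^{-2}\mathbf K_{\mathcal S}$ is positive definite, so it is the Gram matrix of linearly independent vectors, one for each sample.

Let $u_t$ be the vector of the drone's sample at step $t$. Let the columns of $B_t$ be the vectors of all samples taken before step $t$. The orthogonal projection formula and (2) give

$$\operatorname{dist}(u_t,\operatorname{span}B_t)^2=u_t^\intercal u_t-u_t^\intercal B_t(B_t^\intercal B_t)^{-1}B_t^\intercal u_t=1+\sigma^{-2}s_t^2,\tag{7}$$

because $u_t^\intercal u_t=1+\sigma^{-2}k(\tilde x^{(t)},\tilde x^{(t)})$, $B_t^\intercal u_t=\sigma^{-2}\mathbf k_{\mathcal Z}(\tilde x^{(t)})$, and $B_t^\intercal B_t=\mathbf I+\sigma^{-2}\mathbf K_{\mathcal Z}$.

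The Gram matrix of $u_1,\dots,u_T$ is $\mathbf I+\sigma^{-2}\mathbf K_{\mathcal A}$, where $\mathcal A=(\tilde x^{(1)},\dots,\tilde x^{(T)})$. Its determinant is at most $e^{2\gamma_T}$ by (3). By Gram–Schmidt, this squared volume is the product of the squared heights. Since $u_1,\dots,u_{t-1}$ are among the columns of $B_t$, (7) yields

$$e^{2\gamma_T}\geqslant\prod_{t=1}^T\operatorname{dist}\big(u_t,\operatorname{span}\{u_1,\dots,u_{t-1}\}\big)^2\geqslant\prod_{t=1}^T(1+\sigma^{-2}s_t^2)\geqslant(1+\sigma^{-2})^{\sum_{t=1}^Ts_t^2}.\tag{8}$$

The last inequality is Bernoulli's: $(1+a)^v\leqslant1+av$ for $a\geqslant0$ and $v\in[0,1]$.

*Conclusion.* On the event of Step 1, the Cauchy–Schwarz inequality, (6), and the logarithm of (8) give, for every $T$,

$$R_T^2\leqslant4|\mathcal D|^2\Delta^4\,T\beta^{(T)}\sum_{t=1}^Ts_t^2\leqslant c_1T\beta^{(T)}\gamma_T.$$

Finally, for any $\mathcal A\in\mathcal D^T$, the positive semidefinite matrix $\mathbf K_{\mathcal A}$ has at most $|\mathcal D|$ distinct rows and trace at most $T$. It therefore has at most $|\mathcal D|$ nonzero eigenvalues, each at most $T$. This proves the bound on $\gamma_T$, and with it $R_T=O(\sqrt T\log T)$. ∎

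## V. DISCUSSION

*Comparison with the original proof.* Equations (27)–(33) of [2] expand the entropy of all $(n+1)T$ measurements by a chain rule over time and separate the drone from the robots using $n\times n$ conditional covariance matrices. They then apply a second chain rule over the agents and bound each agent's share by $\gamma_T$. Equations (7) and (8) replace all of this. They hold run by run, so no entropy has to be interpreted at random sampling locations. Without the robots' samples, (8) reduces to the variance bound in [3, Lemmas 5.3 and 5.4]; the volume argument proves that bound and accommodates the robots in the same line. A rank count also replaces the kernel-specific spectral estimates that [2] cites for sublinearity, although those estimates remain sharper on fine grids.

*The sign in the surrogate.* The proof in [2] relies on $\phi^{(t)}\leqslant\phi$. Inequality (6) uses only $|\phi^{(t)}-\mu^{(t-1)}|\leqslant\sqrt{\beta^{(t)}}s_t$ on $\mathcal D$. Provided that the drone and the three assumptions are retained, Theorem IV.4 thus holds for any surrogate that is computed from past data and satisfies this condition. Examples are the posterior mean and the upper confidence bound.

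*Repeated locations.* The last result confirms that (3) does not weaken the theorem of [2]. The alternative reading fails even for horizons at which it makes sense.

**Proposition V.1.** *If the maximum in (3) is restricted to distinct locations, there is an instance satisfying the hypotheses of Theorem IV.4 and a horizon $T\leqslant|\mathcal D|$ for which $R_T>\sqrt{c_1(n+1)T\beta^{(T)}\gamma_T}$ with probability greater than $\delta$.*

*Proof:* For a large integer $m$, take $n=1$, $\delta=0.05$, $\sigma^2=m$, $T=m^2$, and no initial samples. Place $\mathcal X=\mathcal D=\{0\}\cup P\cup Q$ on a line, where $P,Q\subset[1,3/2]$ are disjoint, $|P|=m$, and $|Q|=m^2$. Let $\phi(0)=0$, let the values on $P$ be independent $\mathcal N(0,1)$ variables, and let $\phi$ equal a single independent variable $\xi\sim\mathcal N(0,1/4)$ on all of $Q$.

Work on the event that $\xi\geqslant1/2$ and (5) always holds. Its probability exceeds $0.15-\delta>\delta$. On this event, $\phi^{(t)}\leqslant\phi$ and $|\phi|\leqslant\sqrt{\beta^{(1)}}$. For $x\in P\cup Q$ and any $f$ with $f(0)=0$,

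$$\ell(f,0)-\ell(f,x)=\sum_{q\in P\cup Q}\big(q^2-(q-x)^2\big)f(q),\tag{9}$$

and every coefficient lies in $[3/4,9/4]$.

We claim that through step $T$ the robot is at $0$ and the drone is in $P$. Suppose that this holds before step $t\leqslant T$. Some point of $P$ has then been sampled at most $m$ times, so its variance is at least $1/(1+m/\sigma^2)=1/2$. The variance on $Q$ is still $1/4$, so the drone chooses a point of $P$. Also, $\phi^{(t)}(0)=0$ and $\phi^{(t)}=-\frac12\sqrt{\beta^{(t)}}$ on $Q$. For $f=\phi^{(t)}$, (9) is therefore at most $\sqrt{\beta^{(t)}}(9m/4-3m^2/8)<0$. The robot chooses $0$, which proves the claim.

Taking $f=\phi$ in (9) gives $r^{(t)}\geqslant3m^2/8-(9m/4)\sqrt{\beta^{(1)}}$. Since $\beta^{(1)}\leqslant\beta^{(T)}=O(\log m)$, we obtain $R_T\geqslant m^4/4$ for large $m$. On the other hand, the block structure of $k$ bounds the information gain of any list of distinct points by

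$$\tfrac m2\log(1+1/m)+\tfrac12\log(1+m/4)=O(\log m).$$

As $c_1=O(m^5)$, the proposed regret bound is $O(m^{7/2}\log m)$, which is less than $m^4/4$ for large $m$. ∎
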